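\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Solving Zero-Sum Games Exactly through a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

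\begin{document}
\maketitle

\begin{abstract}
We show that an \emph{exact} Nash equilibrium of any zero-sum game can be computed from $\tO(\kappa^2)$ gradient queries. Here $\kappa$ is the condition measure of the game in the $\ell_1$ norm, and $\tO$ hides only logarithms of $\kappa$ and of the number of actions. If the equilibrium is unique, $\tO(\kappa)$ queries suffice. Both bounds are optimal up to logarithms, even among randomized algorithms.

Our starting point is the Alternating Projections method of Anagnostides and Penna, which reaches accuracy $\epsilon$ in roughly $\log^2(1/\epsilon)$ iterations in games with an interior equilibrium and value zero. We prove that the high-accuracy complexity of this class is $\widetilde\Theta(\min\{(\kappa\log(1/\epsilon))^{2/3},\kappa^2\})$, which also improves on linear convergence. The upper bound extends to every game after a reduction that costs $\tO(\kappa^{4/3})$ queries, whatever the accuracy. Once the reduction is complete, one projection solves the game.
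\end{abstract}

\section{Introduction}

By the min-max theorem, every matrix $A\in[-1,1]^{n\times m}$ has a value
\begin{equation}
v=\min_{x\in\Delta_n}\max_{y\in\Delta_m}x^TAy=\max_{y\in\Delta_m}\min_{x\in\Delta_n}x^TAy .
\end{equation}
A first-order algorithm looks for strategies that attain this value while observing, in each iteration, only a pair of gradients $(Ay,A^Tx)$. The whole matrix can be read with $\min\{n,m\}$ such queries. The interesting guarantees are therefore those in which the conditioning of the game takes the place of its size.

Anagnostides and Penna \cite{AP} obtained a guarantee of this kind from a geometric observation. If the game has an interior equilibrium and $v=0$, the optimal strategies of each player form the intersection of a simplex with a null space, and Optimistic Gradient Descent/Ascent (OGDA) computes the projection onto that null space. Their main theorem \cite[Theorem 5.2]{AP} shows that alternating the two projections yields an $\epsilon$-approximate equilibrium in $\Oh(\log^2(1/\epsilon))$ iterations, with a constant that depends on the game. They also noted that any game takes this form once its value is subtracted and its unused actions are deleted. They asked whether an iterative algorithm can carry out that reduction.

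In this paper we give such an algorithm. We also determine how the number of queries must grow with the accuracy: it grows like $\log^{2/3}(1/\epsilon)$, and beyond a threshold set by the conditioning it stops growing.

\paragraph{Related Work}
Linear convergence is known for all matrix games, and goes back to Tseng \cite{Tseng}. Gilpin, Pe\~na and Sandholm \cite{GPS} restart Nesterov's smoothing method and need $\Oh(\kappa_2\log(1/\epsilon))$ iterations. Here $\kappa_2$ is the spectral norm of $A$ times the largest ratio of the Euclidean distance from the equilibria to the duality gap. See \cite{AHLL} for restarted primal-dual methods, \cite{WLZL} for projected OGDA, and \cite{AS} for a smoothed analysis. We use the $\ell_1$ version $\kappa$ of the same measure, for which restarts with a suitable regularizer give $\tO(\kappa\log(1/\epsilon))$. If the spectral norm is $\Omega(\sqrt{n+m})$, as it is for all $\pm1$ matrices, then $\kappa=\Oh(1+\kappa_2)$. In general the two measures are incomparable. Primal-dual methods are also known to identify active constraints in finite time \cite{LY,DILY}, with bounds that involve the smallest nonzero coordinates and slacks of their limit point.

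Without any conditioning, Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26} reduced the query complexity from $\epsilon^{-1}$ to $\epsilon^{-2/3}$, up to logarithms. This is optimal for deterministic \cite{KS} and randomized \cite{WF} algorithms. For exact equilibria, Hadiji et al.\ \cite{HSEK} proved a lower bound that is linear in the dimension. For linear systems of unrestricted dimension, the optimal cost is the spectral condition number times $\log(1/\epsilon)$ \cite{DEM}. We know of no earlier bound for games that is polylogarithmic in the dimension, polynomial in $\kappa$, and sublinear in $\log(1/\epsilon)$.

\paragraph{Our Contributions}
For $\epsilon\in[0,1]$, with $\log(2/0)=\infty$, let
\begin{equation}
T(\kappa,\epsilon)=\min\bigl\{(\kappa\log(2/\epsilon))^{2/3},\ \kappa^2\bigr\}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that needs neither $\kappa$ nor $v$, and has the following query complexity.
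\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Class of games & Duality gap $\epsilon$ & Exact equilibrium\\ \hline
Interior equilibrium, any value & $\tO(T(\kappa,\epsilon))$ & $\tO(\kappa^2)$\\
Unique equilibrium & $\tO(\min\{T(\kappa,\epsilon),\kappa\})$ & $\tO(\kappa)$\\
All games & $\tO(T(\kappa,\epsilon)+\kappa^{4/3})$ & $\tO(\kappa^2)$
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} shows that the last column is optimal up to logarithms. So is the first row once $\epsilon$ is polynomially small in $\kappa$, even for the games of value zero considered in \cite{AP}.

In Section~\ref{sec:dynamics} we design dynamics that replace OGDA as the means of projecting. They learn a model of the matrix and keep it across all scales of accuracy, which gives the exponent $2/3$ on the logarithm. In Section~\ref{sec:NE} we show that the actions used in equilibrium induce a submatrix of rank $\tO(\kappa^2)$, however many they are. In Section~\ref{sec:main} we find these actions, together with a point whose projection stays inside the simplexes.

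Our bounds count queries, in exact real arithmetic. Between queries the algorithm stores a matrix and solves convex and monotone subproblems on it, so we claim no improvement in running time or memory.

\paragraph{Quasi-Newton Methods}
Several ingredients come from earlier work. Correcting a model by the smallest change consistent with the last observation is Broyden's idea \cite{Broyden}. Charging the errors of an extra-gradient method to the Frobenius distance between the model and the truth underlies the superlinear rates of Jiang and Mokhtari \cite{JM} for strongly monotone equations. With weights, it also underlies \cite{KOS25,KOS26}, and our Corollary~\ref{cor:local} is a localized form of the bound in \cite{KOS26}. The step size follows the large-step rule of Monteiro and Svaiter \cite{MS}, and the potential resembles the hypentropy of \cite{GHS}. Terminating with a projection onto the optimal face is Ye's technique for interior point methods \cite{Ye}. The new feature of our dynamics is a single set of weights whose total mass stays bounded over arbitrarily many restarts.

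\section{Preliminaries}

\paragraph{Nash equilibrium}
Let $N=n+m$ and $\Z=\Delta_n\times\Delta_m\subset\R^N$. For $z=(x,y)$ put $F(z)=(Ay,-A^Tx)$. The \emph{regret} $s_i(z)\ge0$ of an action $i$ is $F_i(z)$ minus the smallest entry of $F(z)$ that belongs to the same player. Each $s_i$ is $2$-Lipschitz in the $\ell_1$ norm. The duality gap of $z\in\Z$ is
\[
\gap(z)=\max_j(A^Tx)_j-\min_i(Ay)_i=\ip{z}{s(z)}=\max_{u\in\Z}\ip{F(z)}{z-u}.
\]
A point with gap at most $\epsilon$ is an $\epsilon$-approximate equilibrium. The points with gap zero form the convex set $\NE=\Delta_n^*\times\Delta_m^*$, on which $s$ is affine. An action is \emph{essential} if some equilibrium gives it positive probability. By complementary slackness, essential actions have zero regret at every equilibrium.

\paragraph{Condition measure}
Let $\kappa(A)$ be the smallest $\kappa\ge1$ such that
\begin{equation}\label{eq:EB}
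\dist(z,\NE)\le\kappa\gap(z)\qquad\text{for all }z\in\Z,
\end{equation}
where distance is measured in $\ell_1$. It is finite by Hoffman's bound \cite{Hoffman}. Until the proof of Theorem~\ref{thm:main}, we assume that a number $\kappa\ge\kappa(A)$ is given.

\paragraph{Queries}
A query returns $(Ay,A^Tx)$ for vectors $x,y$ of our choice. Splitting into positive and negative parts simulates it by two queries at mixed strategies.

\paragraph{Notation}
Distances and diameters are in $\ell_1$ unless stated otherwise. The symbol $\tO$ hides powers of $\log(N\kappa)$, and \emph{nothing that depends on $\epsilon$}. We fix $\Lambda=3\log(48N)$. For weights $w$ we write
\[
\|a\|_w^2=\sum_iw_ia_i^2,\qquad \|a\|_{1/w}^2=\sum_ia_i^2/w_i,\qquad \|M\|_w^2=\sum_{i,j}w_iw_jM_{ij}^2 .
\]
For a finite family of vectors, $\|(a_k)\|_{\infty,2}=\max_i(\sum_ka_{k,i}^2)^{1/2}$.

\section{Model-Based Dynamics}\label{sec:dynamics}

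In this section $S\in[-1,1]^{p\times p}$ is skew-symmetric, $2\le p\le2N$, and a query is a product with $S$. Proofs that are not given here, or in Section~\ref{sec:NE}, appear in Appendix~\ref{app:proofs}.

\subsection{Defining the Dynamics}

The state consists of weights $w\in\R^p_{>0}$, a vector $g\in[-1,1]^p$, and a skew-symmetric model $M\in[-1,1]^{p\times p}$. Initially $w_i=1/p$, $g=0$ and $M=0$. The \emph{position} $b$, the \emph{mass} $W$ and the \emph{energy} $\mathcal C$ are
\[
b_i=w_ig_i,\qquad W=\sum_iw_i,\qquad \mathcal C=\frac12\sum_iw_i(1+g_i^2).
\]
Thus $\|b\|_1\le W\le2\mathcal C$. To \emph{move by} $a\in\R^p$ is to set
\[
w_i^+=w_i\exp\bigl(\max\{|g_i+a_i|-1,0\}\bigr),\qquad g_i^+=\max\{-1,\min\{1,g_i+a_i\}\}.
\]
We denote the resulting position by $b^+=\beta(a)$. In each coordinate, $\beta$ is an increasing homeomorphism of $\R$. Moreover, $w_i^+=\max\{w_i,|b_i^+|\}$ and
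\begin{equation}\label{eq:log}
|g_i^+-g_i-a_i|=\log(w_i^+/w_i)\le|a_i| .
\end{equation}

\begin{lemma}\label{lem:move}
A move by $a$ satisfies both
\[
\mathcal C^+-\mathcal C\le\ip{b^+}{a}-\tfrac12\|b^+-b\|_{1/w^+}^2
\qquad\text{and}\qquad
\mathcal C^+-\mathcal C\le\ip{b}{a}+\tfrac12\|a\|_{w^+}^2 .
\]
\end{lemma}

The dynamics run in \emph{stages}, and each stage inherits the state left by the previous one. A stage receives a vector $c$, a proper polyhedral convex function $\psi:\R^p\to\R\cup\{\infty\}$, and a length $H>0$. Each of its steps first solves, within the model, the implicit equation
\begin{equation}\label{eq:implicit}
0\in\beta^{-1}(d)+\eta\bigl(c+Sb+M(d-b)+\partial\psi(d)\bigr).
\end{equation}

\begin{lemma}\label{lem:implicit}
For every $\eta>0$, \eqref{eq:implicit} has a unique solution $d$. It is continuous in $\eta$ and bounded for $\eta\in(0,H]$.
\end{lemma}

Given $d$, write $h=d-b$, $\hat w_i=\max\{w_i,|d_i|\}$ and $\hat W=\sum_i\hat w_i$. We require
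\begin{equation}\label{eq:step}
\eta^2\,\hat W\,\|h\|_{1/\hat w}^2\le1/25 .
\end{equation}
By Lemma~\ref{lem:implicit}, the left side is continuous in $\eta$ and tends to zero with $\eta$. Hence the step size in Algorithm~\ref{alg:stage} exists, and finding it takes no query.

\begin{algorithm}[ht]
\caption{One stage of the dynamics}\label{alg:stage}
\KwIn{$c$, $\psi$, $H$, and the current state $(w,g,M)$}
\While{the step sizes of this stage sum to less than $H$}{
Query $Sb$\;
Let $\eta$ be the unused part of $H$ if this satisfies \eqref{eq:step}, and otherwise a smaller number that gives equality in \eqref{eq:step}\;
Let $d$ solve \eqref{eq:implicit}, put $h:=d-b$, and move by $\beta^{-1}(d)$\;
Query $Sd$ and put $e:=(S-M)h$\;
Project $M$, in the norm $\|\cdot\|_{\hat w}$, onto the skew-symmetric $M'\in[-1,1]^{p\times p}$ with $M'h=Sh$\;
Move by $-\eta e$\;
}
Reset: $w_i:=w_i(1+g_i^2)$ and $g_i:=0$ for all $i$\;
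\Return the average $\bar d$ of the points $d$, weighted by their step sizes\;
\end{algorithm}

The reset returns the position to the origin and preserves the energy. The weights never decrease.

\subsection{Convergence of the Dynamics}

Number the steps of all stages consecutively. The two moves of step $t$ add up to $-\eta_tf_t$, where
\[
f_t\in c+Sd_t+\partial\psi(d_t).
\]
At the end of any step, summing over the steps taken so far, define
\[
E=-\sum_t\eta_t\ip{f_t}{d_t},\qquad \theta_k=\sum_{t\text{ in stage }k}\eta_tf_t,\qquad \Theta=\|(\theta_k)\|_{\infty,2}.
\]

\begin{proposition}\label{prop:energy}
Suppose that all stages have length $H$, and that $E\le1+(\Theta/\Lambda)^2$ at the end of every step. Then $W\le12$, $\Theta\le\Lambda$ and $E\ge-1/2$ at the end of every step. Moreover, $L$ stages take at most $L+12(LH)^{2/3}$ steps.
\end{proposition}

\begin{proof}
We first bound the errors of the model through $P=\|S-M\|_w^2/W$, which is initially at most $1$. When the weights grow and the mass goes from $W$ to $W'$, the numerator grows by at most $4(W'^2-W^2)$. So $P$ grows by at most $8(W'-W)$. Consequently, the total decrease of $P$ in the projections is at most $8W$.

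The convex set onto which we project contains $S$. A projection from $M$ to $M'$ therefore decreases $P$ by at least $\|M'-M\|_{\hat w}^2/\hat W$. Since $e=(M'-M)h$, the Cauchy--Schwarz inequality and \eqref{eq:step} give $\eta^2\|e\|_{\hat w}^2\le\|M'-M\|_{\hat w}^2/(25\hat W)$. Hence
\[
\sum_t\eta_t^2\|e_t\|_{\hat w_t}^2\le8W/25 .
\]
Also $\eta\|e\|_\infty\le2\eta\|h\|_1\le2\eta\hat W^{1/2}\|h\|_{1/\hat w}\le2/5$. By \eqref{eq:log}, the second move of a step multiplies each weight by less than $3/2$.

Apply the first inequality of Lemma~\ref{lem:move} to the first move, and the second inequality to the second. Step $t$ increases the energy by at most
\[
-\eta_t\ip{f_t}{d_t}-\tfrac12\|h_t\|_{1/\hat w_t}^2+\tfrac34\eta_t^2\|e_t\|_{\hat w_t}^2 .
\]
The last terms sum to at most $W/4$. The energy starts at $1/2$ and is at least $W/2$, so
\begin{equation}\label{eq:energy}
\frac W4+\frac12\sum_t\|h_t\|_{1/\hat w_t}^2\le\frac12+E .
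\end{equation}

Next, fix a coordinate $i$. Let $\ell_k$ be the increase of $\log w_i$ caused by the moves of stage $k$, and let $\gamma_k$ be the value of $g_i$ after the last of these moves. By \eqref{eq:log}, $|\theta_{k,i}|\le|\gamma_k|+\ell_k$. Resetting the current stage would at most double $w_i$, and so
\[
\sum_k\bigl(\ell_k+\log(1+\gamma_k^2)\bigr)\le\log(2pW).
\]
Since $\log(1+\gamma_k^2)\ge\gamma_k^2/2$, it follows that
\begin{equation}\label{eq:Theta}
\Theta\le\sqrt{2\log(2pW)}+\log(2pW)\le3\log(2pW).
\end{equation}

Suppose that $W>12$. As $\Lambda\ge\max\{3\log(24p),9\}$, \eqref{eq:Theta} gives $\Theta/\Lambda\le1+\frac13\log(W/12)$, and thus $(\Theta/\Lambda)^2\le W/12$. Then \eqref{eq:energy} gives $W/4\le3/2+W/12$, that is, $W\le9$, a contradiction. Hence $W\le12$, $\Theta\le\Lambda$ and $E\le2$. By \eqref{eq:energy}, also $E\ge-1/2$ and $\sum_t\|h_t\|_{1/\hat w_t}^2\le5$.

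Finally, every step that does not end its stage has equality in \eqref{eq:step}. Over these steps, $\sum\eta_t^{-2}\le25\cdot12\cdot5<12^3$. By H\"older's inequality their number is at most $(\sum\eta_t)^{2/3}(\sum\eta_t^{-2})^{1/3}\le12(LH)^{2/3}$.
\end{proof}

A single stage solves a saddle-point problem without going far from its starting point.

\begin{corollary}\label{cor:local}
Let $c$ be a known vector, and let $\psi$ be a known polyhedral convex function whose domain $D$ has diameter at most $8$. For $z\in D$ put
\[
\Gap(z)=\max_{u\in D}\bigl\{\ip{c+Sz}{z-u}+\psi(z)-\psi(u)\bigr\}.
\]
Suppose that $z_0\in D$ is within a given distance $R\in(0,8]$ of a point with $\Gap=0$. For any $\delta\in(0,1]$, $\Oh((\Lambda^2/\delta)^{2/3})$ queries yield $\bar z\in D$ with $\Gap(\bar z)\le\delta R$ and $\|\bar z-z_0\|_1\le12\Lambda R$.
\end{corollary}

\subsection{Reaching the Null Space}

We now run many stages. This is possible under the following condition, which we will deduce from \eqref{eq:EB}.

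\begin{definition}
For $K\ge1$, the matrix $S$ is \emph{$K$-regular} if $\ip{\xi}{S\zeta}\le K\|S\xi\|_\infty\|S\zeta\|_\infty$ for all $\xi,\zeta\in\R^p$.
\end{definition}

Regularity extends to families of vectors, at a price that does not depend on the size of the family.

\begin{lemma}\label{lem:family}
If $S$ is $K$-regular, then $\sum_k\ip{\xi_k}{S\zeta_k}\le2K\Lambda\,\|(S\xi_k)\|_{\infty,2}\,\|(S\zeta_k)\|_{\infty,2}$.
\end{lemma}

\begin{proof}
Let $\xi=\sum_k\gamma_k\xi_k$ and $\zeta=\sum_k\gamma_k\zeta_k$, with independent standard Gaussians $\gamma_k$. The left side equals $\mathbb E\ip{\xi}{S\zeta}\le K(\mathbb E\|S\xi\|_\infty^2)^{1/2}(\mathbb E\|S\zeta\|_\infty^2)^{1/2}$. If $Y_1,\dots,Y_p$ are centered Gaussians of variance at most $1$, then $\exp(\frac14\mathbb E\max_iY_i^2)\le\sum_i\mathbb E\exp(Y_i^2/4)\le\sqrt2\,p$. Thus $\mathbb E\max_iY_i^2\le2\Lambda$, and the claim follows by scaling.
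\end{proof}

\begin{theorem}\label{thm:null}
Let $S$ be $K$-regular, and suppose that we are given $r=S\zeta$ for an unknown $\zeta$.
\begin{enumerate}
\item[(i)] For every integer $L\ge1$, $\Oh(L+(KL)^{2/3}\Lambda^2)$ queries yield $d$ with
\[
\|r+Sd\|_\infty\le2^{1-L}\|r\|_\infty,\qquad\|d\|_1\le144K\Lambda^2\|r\|_\infty .
\]
\item[(ii)] We have $\rank S\le4K^2\Lambda^2$. Moreover, $\rank S$ queries yield the vector $d$ for which $\zeta+d$ is the orthogonal projection of $\zeta$ onto the null space of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $H=6K\Lambda^3$. We may assume that $r\ne0$ and, by scaling, that $\|r\|_\infty=\Lambda/H$. Run $L$ stages of length $H$ with $\psi=0$ and inputs
\[
c_1=r,\qquad c_{k+1}=2(c_k+S\bar d_k)=2\theta_k/H .
\]
By induction, $c_k=S\zeta_k$ for some $\zeta_k$. At the end of any step, let $\xi_k=\sum\eta_t(\zeta_k+d_t)$, where the sum is over the steps taken in stage $k$. Then $S\xi_k=\theta_k$. By skew-symmetry, stage $k$ contributes $-\ip{S\zeta_k}{\xi_k}=\ip{\zeta_k}{S\xi_k}$ to $E$. Over the stages begun so far, $\|(c_k)\|_{\infty,2}\le(\Lambda+2\Theta)/H$. Lemma~\ref{lem:family} now gives
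\[
E\le2K\Lambda\,\frac{\Lambda+2\Theta}{H}\,\Theta=\frac13\,\frac\Theta\Lambda+\frac23\Bigl(\frac\Theta\Lambda\Bigr)^2\le1+\Bigl(\frac\Theta\Lambda\Bigr)^2 .
\]
So Proposition~\ref{prop:energy} applies, and bounds the number of queries. Return $d=\sum_{k\le L}2^{1-k}\bar d_k$. Then $r+Sd=2^{-L}c_{L+1}$, and $\|c_{L+1}\|_\infty\le2\Lambda/H=2\|r\|_\infty$. Since $\|\bar d_k\|_1\le12$, we also have $\|d\|_1\le24=144K\Lambda^2\|r\|_\infty$.
\end{proof}

The rank bound in (ii) is a variant of the Figiel--Lindenstrauss--Milman inequality between the dimension of a polytope and its numbers of vertices and facets \cite{FLM}. We derive it from Lemma~\ref{lem:family} in Appendix~\ref{app:rank}.

\section{Characterization of Nash equilibria through the Condition Measure}\label{sec:NE}

Dualizing \eqref{eq:EB} shows that a strategy that nearly equalizes the payoffs can be repaired by \emph{adding} probability mass. This gives a quantitative form of the Goldman--Tucker theorem \cite{GT}.

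\begin{proposition}\label{prop:complete}
The following hold, as does the analogue of (a) for the row player.
\begin{enumerate}
\item[(a)] If $y\in\Delta_m$ is supported on essential actions and $t\ge\kappa\|Ay-v\one\|_\infty$, then $(y+t\hat y)/(1+t)\in\Delta_m^*$ for some $\hat y\in\Delta_m$.
\item[(b)] For every action $i$, some $z\in\NE$ has $z_i+s_i(z)\ge1/(1+2\kappa)$.
\end{enumerate}
\end{proposition}

\begin{definition}
Let $\mu=1/(10^4\kappa\Lambda N^2)$ and $\nu=\mu^3$. An equilibrium $z^*$ is \emph{central} if $z_i^*+s_i(z^*)\ge\mu$ for all $i$. An \emph{anchor} is a point of $\Z$ within distance $\nu$ of a central equilibrium.
\end{definition}

Averaging the equilibria in (b) gives $z^\circ=(x^\circ,y^\circ)\in\NE$ with $z_i^\circ+s_i(z^\circ)\ge2\mu$ for all $i$. So central equilibria exist. Let $B$ be the set of essential actions. A central equilibrium has probabilities at least $\mu$ on $B$, and regrets at least $\mu$ outside $B$. In particular, an anchor reveals $B$ as the set of its coordinates that exceed $\mu/2$.

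\paragraph{Reduction}
We identify $\R^B$ with the vectors supported on $B$. Let $\mathcal A\subset\R^B$ be the affine space in which the coordinates of each player sum to $1$. Let $\Pi$ be the orthogonal projection of $\R^B$ that subtracts from each player's coordinates their mean. Its $\ell_1$ operator norm is at most $2$. With $A_B$ the submatrix of essential rows and columns, define
\begin{equation}\label{eq:S}
S=\frac14\,\Pi\begin{pmatrix}0&A_B\\-A_B^T&0\end{pmatrix}\Pi,\qquad r(z)=\frac14\,\Pi\,F(z)_B\quad(z\in\mathcal A).
\end{equation}
The matrix $S$ is skew-symmetric with entries in $[-1,1]$. Once $B$ is known, one query evaluates $r$ or a product with $S$, and the value of the game is not needed. Every equilibrium $z^*$ lies in $\mathcal A$ and has $r(z^*)=0$. Hence $r(z)=S(z-z^*)$ on $\mathcal A$.

\begin{proposition}\label{prop:regular}
If $z\in\mathcal A$ is within distance $\mu/4$ of a central equilibrium, then $z\in\Z$ and $\gap(z)\le16\|r(z)\|_\infty$. Moreover, $S$ is $16\kappa$-regular.
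\end{proposition}

\begin{proof}
Such a point $z$ is positive on $B$, so $z\in\Z$. Its regrets outside $B$ are at least $\mu/2$, so each player's smallest entry of $F(z)$ is attained in $B$. Therefore $s_i(z)\le8\|r(z)\|_\infty$ for $i\in B$, and $\gap(z)=\ip{z}{s(z)}\le16\|r(z)\|_\infty$.

Given $\xi$, apply this to $z=z^\circ+t\Pi\xi$ with $t>0$ small. Since $r(z)=tS\xi$, \eqref{eq:EB} provides $z'\in\NE$ with $\|z-z'\|_1\le16\kappa t\|S\xi\|_\infty$. The vector $\xi'=(z-z')/t$ satisfies $S\xi'=S\xi$. Hence
\[
\ip{\xi}{S\zeta}=-\ip{S\xi}{\zeta}=\ip{\xi'}{S\zeta}\le16\kappa\|S\xi\|_\infty\|S\zeta\|_\infty . \qedhere
\]
\end{proof}

By Theorem~\ref{thm:null}(ii), $S$ has rank $\Oh(\kappa^2\log^2N)$, and hence so does $A_B$. When all actions are essential, we can also impose a floor on the probabilities without harming the conditioning. Let $\Z_\mu=\{z\in\Z:z\ge\mu\one\}$.

\begin{proposition}\label{prop:floor}
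If the game has an interior equilibrium, then $\dist(z,\NE\cap\Z_\mu)\le64\kappa\|r(z)\|_\infty$ for all $z\in\Z_\mu$.
\end{proposition}

\section{A Single Projection}\label{sec:main}

Our algorithm finds an anchor and then moves once to the affine space $\{z\in\mathcal A:r(z)=0\}$. The search for an anchor uses restarts in the manner of \cite{GPS}.

\begin{lemma}\label{lem:restart}
Let $z\in\Z$ be within distance $R\le4$ of $\NE$, and let $k\ge1$. Then $\tO(k\kappa^{2/3})$ queries yield $z'\in\Z$ with $\dist(z',\NE)\le\kappa\gap(z')\le2^{-k}R$ and $\|z'-z\|_1\le24\Lambda R$.
\end{lemma}

\begin{proof}
Apply Corollary~\ref{cor:local} to the skew-symmetric map $F$, with $\psi$ the indicator of $\Z$ and $\delta=1/(2\kappa)$. By \eqref{eq:EB}, this halves the bound $R$. Repeat $k$ times and sum the displacements.
\end{proof}

\begin{proposition}\label{prop:anchor}
An anchor can be found with $\tO(\kappa^{4/3})$ queries in every game. If the game has a unique equilibrium or an interior equilibrium, $\tO(\kappa^{2/3})$ queries suffice.
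\end{proposition}

\begin{proof}
Note that $\log(1/\nu)=\Oh(\log(N\kappa))$.

\emph{Unique equilibrium.} It is central by Proposition~\ref{prop:complete}(b), so Lemma~\ref{lem:restart} suffices.

\emph{Interior equilibrium.} Here $B$ contains all actions. We have $r(z)=Sz+r_0$, where $r_0$ is the value of $r$ at the uniform strategies. Consider the map $(z,\xi)\mapsto(-S\xi,-Sz-r_0)$, whose linear part is skew-symmetric, and let $\psi$ be the indicator of $D=\Z_\mu\times\{\xi:\|\xi\|_1\le1\}$. In the notation of Corollary~\ref{cor:local},
\[
\Gap(z,\xi)=\max_{(z',\xi')\in D}\bigl\{\ip{\xi'}{r(z)}-\ip{\xi}{r(z')}\bigr\}\ge\|r(z)\|_\infty ,
\]
because we may take $z'=z^\circ$. Also $\Gap(z^*,0)=0$ for $z^*\in\NE\cap\Z_\mu$. Suppose that $z\in\Z_\mu$ is within distance $R$ of $\NE\cap\Z_\mu$. Start Corollary~\ref{cor:local} at $(z,0)$ with $\delta=1/(128\kappa)$. By Proposition~\ref{prop:floor}, the first component of its output is within $R/2$ of that set. Beginning with the uniform strategies and $R=4$, we reach an anchor after $\Oh(\log(1/\nu))$ repetitions.

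\emph{Arbitrary game.} Let $\sigma=1/(1000\kappa\Lambda)$. We keep a set $U$ of undecided actions, which initially contains all of them. In a round with $q=|U|>0$, we pay both players a small bonus for using undecided actions:
\[
\psi(z)=-\sigma\sum_{i\in U}\min\{z_i,\sigma/q\}\in[-\sigma^2,0],\qquad z\in D=\Z .
\]
The modified game is convex-concave on a compact set, so it has a point with $\Gap=0$. Corollary~\ref{cor:local}, applied to $F$ with $R=4$, finds $\bar z$ with $\Gap(\bar z)\le\sigma^2/32$ in $\tO(\kappa^{4/3})$ queries.

We claim that the set $V=\{i\in U:\bar z_i<\sigma/(2q)\text{ and }s_i(\bar z)<\sigma/2\}$ has at most $q/4$ elements. Form $u\in\Z$ by first scaling down each player's part of $\bar z$, and then adding $\sigma/(2q)$ to every action in $V$. The scaling factors needed are at least $1-\sigma/2$, and $u_i\le\sigma/q$ on $V$. Therefore
\[
\ip{F(\bar z)}{\bar z-u}=\ip{s(\bar z)}{\bar z-u}\ge-\frac{\sigma^2|V|}{4q},\qquad
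\psi(\bar z)-\psi(u)\ge\frac{\sigma^2|V|}{2q}-\frac{\sigma^3}2 .
\]
The sum of the left sides is at most $\sigma^2/32$. This gives $|V|/q\le1/8+2\sigma\le1/4$, as claimed.

Now withdraw the bonus. We have $\gap(\bar z)\le\Gap(\bar z)+\sigma^2\le2\sigma^2$, so $\bar z$ is within $2\kappa\sigma^2$ of $\NE$. With $\tO(\kappa^{2/3})$ queries, Lemma~\ref{lem:restart} gives a point $z'$ within $\nu$ of an equilibrium $z^*$, such that
\[
\|z'-\bar z\|_1\le48\kappa\Lambda\sigma^2\le\sigma/16 .
\]
At most $q/4$ coordinates have changed by more than $\sigma/(4q)$, and no regret has changed by more than $\sigma/8$. So at least half of the actions in $U$ satisfy $z_i'+s_i(z')\ge\sigma/(4N)$. Remove all such actions from $U$. Each of them has $z_i^*+s_i(z^*)\ge\sigma/(4N)-3\nu\ge\sigma/(8N)$.

After at most $1+\log_2N\le N$ rounds, $U$ is empty. Since $s$ is affine on $\NE$ and $\sigma/(8N^2)\ge\mu$, the average of the equilibria $z^*$ over the rounds is central. The average of the points $z'$ is therefore an anchor.
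\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $\epsilon\in[0,1]$ and query access to $A\in[-1,1]^{n\times m}$, returns $z\in\Z$ with $\gap(z)\le\epsilon$. With $\kappa=\kappa(A)$, the number of queries is
\begin{enumerate}
\item[(i)] $\tO(T(\kappa,\epsilon))$ if the game has an interior equilibrium;
\item[(ii)] $\tO(\min\{T(\kappa,\epsilon),\kappa\})$ if the game has a unique equilibrium;
\item[(iii)] $\tO\bigl(T(\kappa,\epsilon)+\min\{\kappa^{4/3},\kappa^{2/3}\log(2/\epsilon)\}\bigr)$ for every game.
\end{enumerate}
In particular, $\tO(\kappa^2)$ queries yield an exact equilibrium of every game.
\end{theorem}

\begin{proof}
Suppose first that we know an upper bound $\kappa$ and the class of the game. Find an anchor by Proposition~\ref{prop:anchor}, and let $z^*$ be a central equilibrium within $\nu$ of it. Read off $B$, restrict the anchor to $B$, and shift each player's coordinates by a constant to obtain $z_0\in\mathcal A$. This applies $\Pi$ to the difference from $z^*$. Hence $\|z_0-z^*\|_1\le2\nu$, and $r(z_0)=S(z_0-z^*)$ has $\ell_\infty$ norm at most $2\nu$. By Proposition~\ref{prop:regular}, Theorem~\ref{thm:null} applies with $K=16\kappa$ and $\zeta=z_0-z^*$.

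If $\log(2/\epsilon)\le\kappa^2$, use part (i) of that theorem with $L=\lceil\log_2(2/\epsilon)\rceil$, and return $z=z_0+\Pi d\in\mathcal A$. Then
\[
\|z-z^*\|_1\le2\nu+2\cdot144K\Lambda^2\cdot2\nu\le10^4\kappa\Lambda^2\nu\le\mu/4 .
\]
Since $r(z)=r(z_0)+Sd$, Proposition~\ref{prop:regular} gives $z\in\Z$ and $\gap(z)\le32\nu\cdot2^{1-L}\le\epsilon$. In this range $L=\Oh((\kappa L)^{2/3})$, so the cost is $\Oh(T(\kappa,\epsilon)\Lambda^2)$.

Otherwise use part (ii), and return $z=z_0+d$. As $d$ lies in the range of $S$, we have $z\in\mathcal A$. Moreover, $r(z)=0$ and $\|z-z^*\|_1\le\sqrt N\|z_0-z^*\|_2\le\mu/4$. By Proposition~\ref{prop:regular}, $z$ is an exact equilibrium. The cost is $\rank S=\Oh(\kappa^2\Lambda^2)$.

If the equilibrium is unique, Proposition~\ref{prop:complete}(b) gives $\rank S\le|B|\le2(1+2\kappa)$, and we use whichever ending has the smaller bound. Finally, Lemma~\ref{lem:restart} alone solves any game with $\tO(\kappa^{2/3}\log(2/\epsilon))$ queries. These four procedures give all the stated bounds.

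To dispense with prior knowledge, run each procedure with the guesses $\kappa=1,2,4,\dots$. Abandon a run when it exceeds the query bound for its guess or reaches an undefined operation. Test every output for membership in $\Z$ and, with one query, for gap at most $\epsilon$. A procedure suited to the game succeeds no later than at the first guess $\kappa\ge\kappa(A)$. Interleave the four procedures query by query, and stop at the first output that passes the test. This multiplies the cost by $\Oh(\log(2\kappa(A)))$.
\end{proof}

The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $\kappa$. Consider randomized algorithms that succeed with probability at least $1/2$ on every game of a given class with $\kappa(A)\le\kappa$ and $n,m\le4\kappa^2$.
\begin{enumerate}
\item[(i)] For games with an interior equilibrium and value zero, and for $0\le\epsilon\le\kappa^{-16}$, reaching gap $\epsilon$ requires at least $c\,T(\kappa,\epsilon)/\log\kappa$ queries.
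\item[(ii)] For games with a unique equilibrium, finding it exactly requires at least $c\kappa$ queries.
\end{enumerate}
\end{theorem}

\section{Concluding Remarks}

We have shown that the reduction proposed in \cite{AP} can be performed from gradient queries, and that one projection then solves the game. Up to logarithms, this settles the query complexity of exact equilibria in terms of $\kappa$, as well as the high-accuracy complexity of games with an interior equilibrium. For arbitrary games our bounds match when $\log(1/\epsilon)\ge\kappa$. At intermediate accuracies they differ by the cost of the reduction, and we do not know whether the term $\kappa^{4/3}$ is necessary. It also remains open whether similar guarantees hold with linear memory, or for uncoupled players.

\appendix

\section{Optimality of the Bounds}\label{app:lower}

In this appendix $k$ is a sufficiently large integer, and Gaussian matrices have independent standard entries. We use a bound of Chen and Dongarra, in the form given in \cite[Proposition A.3]{HMT}. If $G$ is an $\ell\times\ell'$ Gaussian matrix with $\ell'\ge\ell\ge2$, then its $\ell$-th singular value satisfies
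\begin{equation}\label{eq:small}
\mathbb P(\sigma_{\min}(G)\le t)\le\Bigl(\frac{\mathrm e\sqrt{\ell'}\,t}{\ell'-\ell+1}\Bigr)^{\ell'-\ell+1}\qquad(t>0).
\end{equation}

\subsection{Probing a Gaussian Matrix}

As in \cite{BHSW,WF}, we use the fact that the unexplored part of a Gaussian matrix $G$ stays Gaussian. Let $G$ have $k$ rows. After $j$ \emph{probes} we hold orthonormal vectors $u_1,\dots,u_j$ that span a space $U$, the vectors $\rho_i=G^Tu_i$, and a subspace $V$ with $GV\subseteq U$. Initially $U$ and $V$ are zero. Given the past, the block of $G$ from $V^\perp$ to $U^\perp$ is standard Gaussian. By rotation invariance, both of the following probes preserve this property.
\begin{itemize}
\item A \emph{left probe} chooses a unit vector $u_{j+1}\perp U$. Then $\rho_{j+1}$ is standard Gaussian on $V^\perp$.
\item A \emph{right probe} chooses a unit vector $q\perp V$ and adds it to $V$. It writes the component of $Gq$ in $U^\perp$ as $\chi u_{j+1}$, with $\chi>0$. Then $\chi^2$ is chi-squared with $k-j$ degrees of freedom, $u_{j+1}$ is uniform on the sphere of $U^\perp$, and $\rho_{j+1}-\chi q$ is standard Gaussian on the new $V^\perp$. These three are independent.
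\end{itemize}
For $\xi\in U$ and $q\in V$ we have $G^T\xi=\sum_i\ip{u_i}{\xi}\rho_i$ and $Gq=\sum_i\ip{\rho_i}{q}u_i$. So a query can be answered after at most two probes, and one more probe puts the output of the algorithm in $V$. An algorithm with at most $k/5$ queries thus needs at most $k/2-2$ probes.

\begin{lemma}\label{lem:kernel}
Let $1\le a\le k$ be an integer, and let $G$ be a $k\times(k+a)$ Gaussian matrix. If an algorithm makes at most $k/5$ queries to $G$ and returns a unit vector $q$, then $\|Gq\|_2\le\mathrm e^{-4a}/k$ with probability at most $1/5$.
\end{lemma}

\begin{proof}
Let $t=\mathrm e^{-4a}/k$. Let $\mathbb P$ be the law of the sequence of probes, including the random seed of the algorithm. The event in question is $\mathcal E=\{\sum_i\ip{\rho_i}{q}^2\le t^2\}$. Let $\mathbb Q$ be the law of the same process when every $\chi^2$ has $2a$ additional degrees of freedom, and queries are answered by the same formulas.

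We can generate $\mathbb Q$ from a $(k+2a)\times(k+a)$ Gaussian matrix $\tilde G$. Perform the same right probes on $\tilde G$, and answer each left probe by an arbitrary left probe of $\tilde G$. This produces the vectors $\rho_i$. The uniform vectors $u_i\in\R^k$ of the right probes are drawn separately. In this coupling, $\sum_i\ip{\rho_i}{q}^2=\|\tilde Gq\|_2^2\ge\sigma_{\min}(\tilde G)^2$. Hence \eqref{eq:small}, applied to $\tilde G^T$, gives $\mathbb Q(\mathcal E)\le(\mathrm e\sqrt{3k}\,t)^a$.

At a point $x$, the ratio of the chi-squared densities with $f$ and $f+2a$ degrees of freedom is $f(f+2)\cdots(f+2a-2)/x^a$. Therefore $d\mathbb P/d\mathbb Q\le X^a$, where $X$ is the product of $(f+2a)/\chi^2$ over the right probes and $f=k-j\ge k/2+2$. Under $\mathbb P$, each factor has conditional mean $(f+2a)/(f-2)\le1+8a/k$. There are at most $k/2$ factors, so $\mathbb E_{\mathbb P}X\le\mathrm e^{4a}$. By Markov's inequality,
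\[
\mathbb P(\mathcal E)\le\frac1{10}+(10\,\mathrm e^{4a})^a\,\mathbb Q(\mathcal E)\le\frac1{10}+\Bigl(\frac{10\,\mathrm e\sqrt3}{\sqrt k}\Bigr)^a\le\frac15 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (i)]
Let $G=(g\;\;G_1)$ be as in Lemma~\ref{lem:kernel}, with first column $g$, and put $\gamma=4\sqrt{\log k}$. By a union bound and \eqref{eq:small}, with probability at least $0.98$,
\begin{equation}\label{eq:good}
\max_{i,j}|G_{ij}|\le\gamma\qquad\text{and}\qquad\sigma_{\min}(G_1)\ge a/(400\sqrt k).
\end{equation}
Write strategies as $x=(x^+,x^-)\in\Delta_{2k}$ and $y=(y^+,y^-)\in\Delta_{2(k+a-1)}$. The vectors $\xi=x^+-x^-$ and $\omega=y^+-y^-$ that they represent range over unit $\ell_1$ balls. Define $A$ by
\[
x^TAy=\xi^T(G_1\omega+k^{-2}g)/(2\gamma).
\]
One query to $G$ answers a query to $A$. Assume \eqref{eq:good}, so that the entries of $A$ lie in $[-1,1]$.

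Let $Q=G_1/(2\gamma)$ and $\Gamma=1600\gamma k^{3/2}/a$. The pseudoinverse of $Q$ has norm at most $\Gamma$ from $\ell_\infty$ to $\ell_1$, and so does its transpose. Hence the payoff equals $\xi^TQ(\omega-\omega^*)$ for some $\omega^*$ with $\|\omega^*\|_1\le\Gamma/(2k^2)\le1/2$. The value is zero, and strategies that represent $\xi=0$ and $\omega=\omega^*$ are optimal. Both can be chosen interior.

We next bound $\kappa(A)$. The row player concedes at least $\frac12\|Q^T\xi\|_\infty\ge\|\xi\|_1/(2\Gamma)$. Averaging $x^+$ with $x^-$ makes $x$ optimal and moves it by $\|\xi\|_1$. The column player concedes $\delta=\|Q(\omega-\omega^*)\|_\infty$. If $\delta>0$, let $t=\Gamma\delta$, and take $d$ with $Qd=-Q(\omega-\omega^*)$ and $\|d\|_1\le t$. Let $\hat y$ represent $\omega^*+d/(2t)$. Then $(y+2t\hat y)/(1+2t)$ is optimal and within $4t$ of $y$. Thus $\kappa(A)\le4\Gamma$.

Finally, gap at most $\epsilon$ implies $\delta\le\epsilon$. The unit vector $q$ in the direction of $(k^{-2},\omega)$ then has $\|Gq\|_2\le2\gamma k^{5/2}\epsilon\le k^3\epsilon$. Suppose that $\epsilon\le\mathrm e^{-4a}k^{-4}$. An algorithm with at most $k/5$ queries that succeeds with probability $1/2$ whenever \eqref{eq:good} holds would then contradict Lemma~\ref{lem:kernel}, since $0.49>1/5$.

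Choose $k=\lfloor c'T(\kappa,\epsilon)/\log\kappa\rfloor$ and $a=\min\{k,\lfloor\frac18\log(1/\epsilon)\rfloor\}$, with a small constant $c'>0$. Then $k\le\kappa^2$, so both $k^{-4}$ and $\mathrm e^{-4a}$ are at least $\sqrt\epsilon$. If $a=k$, then $\Gamma=\Oh(\sqrt{k\log k})=\Oh(\sqrt{c'}\,\kappa)$. Otherwise $a\ge\frac1{16}\log(2/\epsilon)$, and $\Gamma=\Oh(c'^{3/2}\kappa)$. In both cases $4\Gamma\le\kappa$ when $c'$ is small enough.
\end{proof}

\begin{proof}[Proof of (ii)]
Like \cite{HSEK}, we perturb a multiple of the identity. Let $k=\lfloor\kappa/5\rfloor$ and $A=\frac12I+k^{-2}G$, with $G$ a $k\times k$ Gaussian matrix. With probability at least $0.99$, all entries of the perturbation are at most $1/(20k)$ in absolute value. Assume this event.

Then $v\ge9/(20k)$, so $Ay^*\ge v\one$ forces every optimal $y^*$ to be interior. It follows that every optimal $x^*$ satisfies $A^Tx^*=v\one$ and is interior, and hence that $Ay^*=v\one$. For $d=x-x^*$ we have $\max_jd_j\ge\|d\|_1/(2k)$, so $\max_j(A^Td)_j\ge\|d\|_1/(5k)$. The column player is treated in the same way. Thus the equilibrium is unique and $\kappa(A)\le5k$.

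Now drop the conditioning, and consider an algorithm with at most $k/5$ queries. At a right probe $q$ that follows $j$ earlier probes, $Aq$ is a known vector plus a nondegenerate Gaussian on $U^\perp$. Since $k-j>j+1$, almost surely $Aq$ lies outside the span of $\one$ and the images under $A$ of the earlier right probes. So almost surely no nonzero $y$ in the final space $V$ has $Ay$ proportional to $\one$. The output lies in $V$, and hence it is the equilibrium of such a game with probability zero.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:move}}

\begin{proof}
Let $\varphi(t)=(1+t^2)/2$ for $|t|\le1$, and $\varphi(t)=\exp(|t|-1)$ otherwise. This function is twice continuously differentiable. Fix $i$, and put $\phi=w_i\varphi$ and $t=g_i+a_i$. The energy of coordinate $i$ changes from $\phi(g_i)$ to $\phi(t)$, and its position from $\phi'(g_i)$ to $\phi'(t)$. Between $g_i$ and $t$ we have $0<\phi''\le w_i^+$. Taylor's theorem gives the second inequality. The first follows from
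\begin{align*}
\phi(g_i)-\phi(t)+\phi'(t)a_i&=\int_{g_i}^t\bigl(\phi'(t)-\phi'(u)\bigr)\,du\\
&\ge\int_{g_i}^t\bigl(\phi'(t)-\phi'(u)\bigr)\frac{\phi''(u)}{w_i^+}\,du=\frac{(b_i^+-b_i)^2}{2w_i^+}. \qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:implicit}}

\begin{proof}
Since $M$ is skew-symmetric, the right side of \eqref{eq:implicit} is the sum of $\eta\,\partial\psi$ and a continuous, strictly monotone map on $\R^p$. It is therefore maximal monotone and has at most one zero. Fix $d_0$ with $\partial\psi(d_0)\ne\emptyset$. By monotonicity, the inner product of any of its values at $d$ with $d-d_0$ is at least
\[
\ip{\beta^{-1}(d)}{d-d_0}-C\eta\|d-d_0\|_1,
\]
where $C$ depends on neither $d$ nor $\eta$. The first term grows superlinearly in $\|d\|_1$. A coercive maximal monotone operator has a zero, and the same estimate bounds this zero uniformly for bounded $\eta$. Continuity follows from boundedness, uniqueness, and the closed graph of $\partial\psi$.
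\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}

\begin{proof}
Let $\tau=\Lambda R$ and $H=12\Lambda^2/\delta$. From the initial state, run one stage with the vector $(c+Sz_0)/\tau$ and the function $d\mapsto\psi(z_0+\tau d)/\tau^2$. Put $z_t=z_0+\tau d_t\in D$, so that $\tau f_t\in c+Sz_t+\partial\psi(z_t)$. For $u\in D$, let
\[
J_u(z)=\ip{c+Su}{z-u}+\psi(z)-\psi(u).
\]
The function $J_u$ is convex, and $\Gap(z)=\max_uJ_u(z)$ by skew-symmetry. The subgradient inequality gives, at the end of every step,
\begin{equation}\label{eq:regret}
\sum_t\eta_tJ_u(z_t)\le\tau\sum_t\eta_t\ip{f_t}{z_t-u}\le-\tau^2E+\tau\Theta\|u-z_0\|_1 .
\end{equation}
Let $z^*$ have $\Gap(z^*)=0$ and $\|z^*-z_0\|_1\le R$. Then $J_{z^*}\ge0$ on $D$. So \eqref{eq:regret} gives $E\le\Theta/\Lambda\le1+(\Theta/\Lambda)^2$, and Proposition~\ref{prop:energy} applies.

The stage takes $\Oh(H^{2/3})$ steps, and $\bar z=z_0+\tau\bar d$ is within $12\tau$ of $z_0$. By convexity and \eqref{eq:regret}, $H\Gap(\bar z)\le\tau^2/2+8\tau\Lambda\le12\Lambda^2R$.
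\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}(ii)}\label{app:rank}

\begin{proof}
Let $\varrho=\rank S$, which we may assume positive. The Kiefer--Wolfowitz theorem \cite{KW} provides a probability vector $\pi$ and a matrix $\Phi\in\R^{p\times\varrho}$ whose columns span the range of $S$, such that $\Phi^T\operatorname{diag}(\pi)\Phi=I$ and every row of $\Phi$ has Euclidean norm at most $\sqrt\varrho$. The row and column spaces of $S$ coincide. So $S=\Phi\Sigma\Phi^T$ for an invertible $\Sigma$, whose Frobenius norm is $\|S\|_\pi\le1$.

Let $\Sigma=\sum_k\lambda_ka_kb_k^T$ be a singular value decomposition. Choose $\xi_k$ and $\zeta_k$ with $\Phi^T\xi_k=a_k/\lambda_k$ and $\Phi^T\zeta_k=b_k/\lambda_k$. Then
\[
S\zeta_k=\Phi a_k,\qquad S\xi_k=-S^T\xi_k=-\Phi b_k,\qquad\ip{\xi_k}{S\zeta_k}=1/\lambda_k .
\]
Lemma~\ref{lem:family} gives $\sum_k1/\lambda_k\le2K\Lambda\varrho$. By H\"older's inequality,
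\[
\varrho\le\Bigl(\sum_k\lambda_k^2\Bigr)^{1/3}\Bigl(\sum_k1/\lambda_k\Bigr)^{2/3}\le(2K\Lambda\varrho)^{2/3},
\]
so $\varrho\le4K^2\Lambda^2$.

The second claim is the usual termination of Krylov methods. Compute $Sr,S^2r,\dots$ until the sequence $r,Sr,\dots$ becomes linearly dependent. This takes at most $\varrho$ queries. The span is an invariant subspace of the range of $S$, on which $S$ is known and injective. So we can find $d$ in it with $Sd=-r$. Then $\zeta+d$ lies in the null space of $S$, and $d$ is orthogonal to that space.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:complete}}

\begin{proof}
Let $u\in\R^n$ be orthogonal to every $x^*\in\Delta_n^*$, and let $t\ge\kappa\|u\|_\infty$. Pairing $x\in\Delta_n$ with an optimal column strategy in \eqref{eq:EB} gives
\[
\ip{x}{u}\le\|u\|_\infty\dist(x,\Delta_n^*)\le t\max_{y\in\Delta_m}(x^TAy-v).
\]
By the min-max theorem, some $\hat y\in\Delta_m$ satisfies $t(A\hat y-v\one)\ge u$.

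For (a), take $u=v\one-Ay$, which is orthogonal to $\Delta_n^*$ by complementary slackness. We obtain $A(y+t\hat y)\ge(1+t)v\one$.

For an essential action, (b) follows by applying (a) to the pure strategy with $t=2\kappa$. For an inessential row $i$, take $u$ to be the $i$-th unit vector and $t=\kappa$. Then $\hat y$ is optimal and $(A\hat y)_i\ge v+1/\kappa$. The statements for the other player follow by passing to $-A^T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:floor}}

\begin{proof}
Let $z=(x,y)\in\Z_\mu$ and $t=8\kappa\|r(z)\|_\infty$. All actions are essential, so $v=(x^\circ)^TAy$ lies between the smallest and the largest entry of $Ay$. Hence $\|Ay-v\one\|_\infty\le8\|r(z)\|_\infty$. Take $\hat y$ from Proposition~\ref{prop:complete}(a), and put
\[
y'=\frac{y+t\hat y+ty^\circ}{1+2t}.
\]
This is a mixture of optimal strategies. It satisfies $y'\ge\mu\one$, because $y\ge\mu\one$ and $y^\circ\ge2\mu\one$. Moreover $\|y'-y\|_1\le4t$. The same construction for $x$ gives a point of $\NE\cap\Z_\mu$ within $8t$ of $z$.
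\end{proof}

\end{document}
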